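# Comparing Delay Channels in Remote Estimation: A Gittins Index Dichotomy for Age of Incorrect Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when one delay channel is as good as another, for every source, under the age of incorrect information (AoII) metric. We use the model of Cosandal, Ulukus and Akar, with a finite Markov source, phase-type delays, and packets that are discarded when the source changes. The AoII penalty may depend on the estimate, and we take it to be a polynomial of degree at most $d\ge1$ with nonnegative coefficients. When the sensor may idle and restart packets freely, the comparison is governed by the Gittins index of the delay, viewed as a function of the discount factor. If the first channel has the larger or equal index everywhere, its optimal cost is at most $(d+1)!$ times that of the second, and this constant is best possible. Otherwise, the worst-case cost ratio grows at least exponentially in the number of source states. For linear penalties, the worst-case ratio of two channels is thus either at most 2 or infinite. The ratio is always finite if all estimates share one penalty and the self-transition probabilities are bounded away from zero. Finally, under estimation-based threshold policies, with zero self-transition probabilities allowed, each of any two distinct delay laws beats the other on some five-state source.

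## I. Introduction

The link of a monitoring system is often chosen before the statistics of the monitored process are known. It is therefore useful to have a ranking of links that holds for all sources, in the spirit of Blackwell's comparison of experiments [1]. We seek such a ranking for the age of incorrect information (AoII) [2]. For a source $X_t$ with remote estimate $\hat X_t$, this metric is

$$\mathrm{AoII}_t=t-\max\{s\le t: X_s=\hat X_s\}.$$

Cosandal, Ulukus and Akar [3] study AoII with a general discrete-time Markov chain (DTMC) source, a general discrete phase-type (DPH) delay, and a penalty that depends on the estimate. Using dual-regime absorbing Markov chains, they compute the best policy with one AoII threshold per estimate, for a given source and channel. Their model invites a further question: *which property of the delay law makes one channel better than another?* Speed is not obviously the answer. A delivery overwrites the estimate, which is harmful if the source is about to return to the old value, or if the new value carries a heavier penalty.

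The closest works on AoII also optimize the policy for a fixed channel. Reference [4] treats continuous-time sources with exponential delay. Reference [5] treats preemption for a symmetric binary source, and finds optimal policies for particular delay laws. Reference [6] treats general DTMC sources with hybrid ARQ. For the age of information, which does not depend on the source dynamics, service laws are compared in [7], where deterministic service is shown to be the worst in certain preemptive queues. Preemption based on elapsed service time is studied for that metric in [8]–[10]. To our knowledge, no criterion is known for comparing the AoII of two delay laws over all Markov sources.

Our criterion uses the Gittins index [11]. The connection of this index with restarting is due to [12], and the optimality of a fixed timeout is familiar from [13]. We also borrow the "new better than used in expectation" property from reliability theory [14], and the idea of Khinchine's representation of unimodal laws [15, Sec. V.9]. The new step is a simulation of one channel by another that reproduces the law of the sequence of estimates exactly, and distorts only the durations.

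The contributions, for polynomial penalties of degree at most $d$ with nonnegative coefficients, are as follows:

- If channel 1 has at least the index of channel 2 at each self-transition probability of the source, it can imitate any policy for channel 2 with no more transmissions and at most $(d+1)!$ times the AoII penalty (Theorem 1).
- This constant is best possible. If the index inequality fails at even one point, the worst-case ratio of optimal costs grows at least exponentially in the number of states (Theorem 2).
- When self-transition probabilities are bounded away from zero, this growth requires estimation-dependent penalties (Theorem 3).
- Under the threshold policies of [3], and over all sources, no delay law is always at least as good as a different one. A one-slot delay can be worse than a two-slot delay by an arbitrarily large factor (Theorem 4).

Section II gives preliminaries, and Section III develops two lemmas on restarts. Section IV describes the system. Section V proves the simulation theorem, and Section VI compares channels. Section VII contains examples, and Section VIII concludes.

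## II. Preliminaries

### A. Notation

We write $\le_{\rm st}$ for the usual stochastic order, and $Z_m$ for a geometric random variable on $\{1,2,\dots\}$ with mean $m\ge1$. For a penalty $f$, let $\bar f(n)=\sum_{t=1}^nf(t)$. We set $F(n)=n(n+1)/2$, so that $\mathbb E[F(Z_m)]=m^2$. By convention, $0^0=1$ and $q^\infty=0$ for $0\le q<1$.

### B. DPH Channels and the Gittins Index

A packet needs $D\ge1$ consecutive slots of service, where $D\sim\mathrm{DPH}(\boldsymbol\gamma,\boldsymbol G)$ is the absorption time of a finite chain of phases. Different packets are independent. Let $\varphi(q)=\mathbb E[q^D]$.

Completion is acknowledged at once. After a slot of service that does not complete the packet, the sensor sees a fixed function of the new phase. This function is part of the channel. It is constant for an *ACK-only* channel, and is the identity if the phases are visible.

An *abort rule* $\kappa\in\{1,2,\dots,\infty\}$ is a stopping time for the feedback of one packet. The Gittins index of a fresh packet, at discount factor $q\in[0,1)$, is

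$$\theta(q)=\max_\kappa\frac{\mathbb E[q^D;\,D\le\kappa]}{\mathbb E\big[\sum_{t=1}^{\min(D,\kappa)}q^{t-1}\big]}.\tag{1}$$

The maximum exists because the rules form a compact set in the product topology, both expectations are continuous on it, and the denominator is at least 1. For an ACK-only channel, $\kappa$ is simply a timeout. For geometric delay with success probability $p$, we have $\theta(q)=pq$.

## III. Restart Schedules

Consider a value that remains valid for $H$ slots, where $\mathbb P(H\ge t)=q^{t-1}$ independently of the channel. A *schedule* is a causal, possibly randomized, rule for sending this value. In each slot it continues the current packet, starts a new one, or idles. The last two actions discard any packet in service.

Let $S\le\infty$ be the slot of the first completion if the value were valid forever, and let $\delta_t$ indicate transmission in slot $t$. The schedule *succeeds* if $S<H$. Define

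$$a=\mathbb E[q^S],\qquad e=\mathbb E\sum_{t\le S}q^{t-1}\delta_t,\qquad u_t=q^{t-1}\mathbb P(S\ge t),\qquad m=\sum_{t\ge1}u_t.$$

Here $a$ is the success probability, and $e$ is the expected number of transmission slots. Summing the geometric series gives

$$a=1-(1-q)m,\qquad e\le m.\tag{2}$$

The probability of failure with $H=t$ is $(1-q)u_t$. Hence the *failure length* $T$, which has the law of $H$ given failure, satisfies

$$\mathbb P(T=t)=u_t/m\le 1/m.\tag{3}$$

**Lemma 1.** *Let $\theta=\theta(q)$ and $a^*=\theta/(1-q+\theta)$.*

*(i) Every schedule has $a\le\theta e$ and $a\le a^*$.*

*(ii) For each $a\in[0,a^*]$, there is a schedule with success probability $a$, with $e=a/\theta$ (or $e=0$ if $a=0$), and with $T\le_{\rm st}Z_m$.*

**Proof:** Condition on the sensor's random bits and on the past when a packet starts in slot $s+1$. The contributions of this packet to $a$ and $e$ are $q^s$ times the numerator and denominator in (1), for some abort rule. Summing over packets gives $a\le\theta e$. Then (2) gives $a\le\theta(1-a)/(1-q)$, which proves (i).

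For (ii), the idle schedule handles $a=0$, so assume $a>0$. First send packets back to back with a maximizing abort rule. This schedule has $e=m$ and success probability $\theta e$, which equals $a^*$ by (2). After any $t$-slot history of positive probability with no completion, the conditional mean of $q^{S-t}$ is at least $a^*$. Otherwise, restarting the schedule after that history would contradict (i).

Now precede this schedule by an idle time $W$, geometric on $\{0,1,\dots\}$, with $\mathbb E[q^W]=a/a^*$. This multiplies both the success probability and $e$ by $a/a^*$. Since $W$ is memoryless, the new schedule has $\mathbb E[q^{S-t}\mid S>t]\ge a$. Therefore

$$\sum_{s>t}u_s=u_{t+1}\,\frac{1-\mathbb E[q^{S-t}\mid S>t]}{1-q}\le m\,u_{t+1}.$$

The hazard rate of $T$ is thus at least $1/m$, and $T\le_{\rm st}Z_m$. ∎

The next lemma compares this failure length with that of any schedule having the same $m$.

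**Lemma 2.** *Let $T,T'$ be positive integer random variables with $T\le_{\rm st}Z_m$ and $\mathbb P(T'=t)\le1/m$ for all $t$. They can be coupled so that, for every integer $d\ge1$,*

$$\mathbb E[T^d\mid T']\le(d+1)!\,(T')^d.\tag{4}$$

**Proof:** The generating function of $Z_s$ is $P_s(z)=z/(z+s(1-z))$. Differentiation gives $\partial_s(sP_s)=P_s^2$, so

$$mP_m(z)=z+\int_1^mP_s(z)^2\,ds.\tag{5}$$

Let $V$ be uniform on $(0,m)$. Put $Y=1$ if $V\le1$. If $V=s>1$, let $Y$ be the sum of two independent copies of $Z_s$. By (5), $Y$ has the law of $Z_m$.

Given $V=s>1$, the sum of $Y$ independent unit exponentials has a gamma law with shape 2 and scale $s$. Its $d$th moment is $(d+1)!\,s^d$, and its conditional mean given $Y$ is $Y$. Jensen's inequality gives $\mathbb E[Y^d\mid V]\le(d+1)!\,\lceil V\rceil^d$, which also holds when $V\le1$.

Finally, $\mathbb P(T'\le t)\le\min(1,t/m)$ for integer $t$, so $\lceil V\rceil\le_{\rm st}T'$. Realize $T\le Y$ and $T'\ge\lceil V\rceil$, with $(T,Y)$ and $T'$ conditionally independent given $V$. Then $\mathbb E[T^d\mid V,T']\le(d+1)!\,(T')^d$, and (4) follows. ∎

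## IV. System Model

We use the system of [3]. The source is an irreducible DTMC with $N\ge2$ states and transition probabilities $q_{ij}$. The monitor holds the last delivered value, and the system starts in sync. The sensor observes the source, and may send its current value whenever $X_t\ne\hat X_t$. At the end of each slot the source moves first, and a change of state discards the packet in service.

Fix $d\ge1$. Each penalty $f_j$ is a polynomial of degree at most $d$ with nonnegative coefficients, as in the numerical examples of [3]. For $\lambda\ge0$, the cost of a policy $\pi$ is

$$J(\pi)=\limsup_{n\to\infty}\frac1n\,\mathbb E\sum_{t=1}^n\Big(f_{\hat X_t}(\mathrm{AoII}_t)\,\mathbf 1\{X_t\ne\hat X_t\}+\lambda\delta_t\Big).\tag{6}$$

The *constrained problem* minimizes the average penalty subject to an upper bound on the average of $\delta_t$.

Let $J^*$ be the infimum of (6) over all causal randomized policies, which may idle, continue or restart in each out-of-sync slot. Let $J^{\rm thr}$ be the infimum over the *threshold policies* of [3]. These transmit exactly when $\mathrm{AoII}_t\ge\tau_{\hat X_t}$, for positive integers $\tau_j$, and never abort a packet voluntarily. Subscripts 1 and 2 on $J$, $D$, $\varphi$, $\theta$ and $a^*$ refer to the two channels being compared.

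## V. Embedded Sojourn Representation

A *sojourn* is a maximal run of slots in which the source is constant. We embed the system at the ends of sojourns, because these times do not depend on the channel or the policy.

If a sojourn in state $i$ starts with estimate $i$, it costs nothing. If it starts with estimate $j\ne i$, the policy acts as a schedule with $q=q_{ii}$, conditionally on the past. With $k$ denoting the AoII in the preceding slot, the expected penalty in this sojourn is

$$\sum_{t\ge1}u_tf_j(k+t)=m\,\mathbb E[f_j(k+T)].\tag{7}$$

The next source state is independent of the length and outcome of the sojourn.

Let $t_n$ be the last slot of the $n$th sojourn. The jump chain is finite and holding times are geometric, so $t_n/n$ converges to some $\mu>0$ with exponentially small deviation probabilities. The cost of the first $t$ slots is at most polynomial in $t$. Consequently, for every policy,

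$$J(\pi)=\limsup_{n\to\infty}\frac1{\mu n}\,\mathbb E[\text{cost of slots }1,\dots,t_n].\tag{8}$$

The same identity holds for each of the two terms in (6). It also holds, with the corresponding $\mu$, when the $t_n$ mark successive returns to a fixed state.

**Theorem 1.** *Suppose that $\theta_1(q_{ii})\ge\theta_2(q_{ii})$ for every state $i$. For every policy on channel 2, there is a policy on channel 1 whose transmission rate is no larger, and whose average penalty is at most $(d+1)!$ times as large. Moreover,*

$$J_1^*\le(d+1)!\,J_2^*\quad\text{for every }\lambda\ge0,$$

*and the same bound holds for the constrained problem at every budget.*

**Proof:** The sensor keeps a simulated history of the channel-2 system and extends it by one sojourn at a time. At the start of each sojourn, the real and simulated systems have the same source state and the same estimate. Their sojourn lengths may differ.

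If the sojourn starts in sync, the sensor draws an independent holding time for the simulation. Otherwise, the simulated history determines a channel-2 schedule, with parameters $a,m,e'$ and failure length $T'$. Since $a\le a_2^*\le a_1^*$, the sensor can run the channel-1 schedule of Lemma 1(ii) with the same $a$. By (2), this schedule has the same $m$. It has $e=0$ if $a=0$, and otherwise

$$e=a/\theta_1\le a/\theta_2\le e'.\tag{9}$$

By (3), Lemma 2 couples its failure length $T$ with $T'$.

When the real sojourn ends, the sensor extends the simulation as follows:

- After a success, it draws the simulated sojourn from its conditional law given success.
- After a failure of length $T$, it draws $T'$ from the coupling given $T$. It then draws the remaining simulated actions and feedback from their law given a failure of length $T'$.

In all cases, it copies the next source state into the simulation. Given the entire past, the new simulated sojourn has the correct channel-2 law, and this law depends only on the simulated past. The simulation therefore has the law of the channel-2 system.

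Let $\mathcal H$ be the simulated history at the start of a sojourn that begins out of sync with estimate $j$. The real and simulated ages in the preceding slot are

$$k=\sum_{l\in I}T_l,\qquad k'=\sum_{l\in I}T'_l,$$

where $I$ is the possibly empty run of failed sojourns immediately before this one. The set $I$ is the same in both systems. The simulation depends on $T_l$ only through $T'_l$. Hence (4) gives $\mathbb E[T_l^d\mid\mathcal H]\le c\,(T_l')^d$, where $c=(d+1)!$.

Draw an auxiliary pair $(T,T')$ from the coupling for the present sojourn. Minkowski's inequality, conditionally on $(\mathcal H,T')$, gives

$$\mathbb E[(k+T)^d\mid\mathcal H,T']^{1/d}\le c^{1/d}(k'+T').$$

For $0\le r\le d$, Jensen's inequality then bounds the conditional $r$th moment by $c^{r/d}(k'+T')^r\le c\,(k'+T')^r$. The coefficients of $f_j$ are nonnegative, so

$$m\,\mathbb E[f_j(k+T)\mid\mathcal H]\le c\,m\,\mathbb E[f_j(k'+T')\mid\mathcal H].$$

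By (7) and (9), the claimed bounds on penalty and transmissions hold in expectation in every sojourn. Summing and applying (8) completes the proof. ∎

## VI. Comparing Two Channels

Our lower bounds use sources with a *home state* 0, where $q_{00}=1-1/K$ and $K\to\infty$. The system starts in sync at 0. The other rows of the transition matrix, the law of the state entered from 0, and the penalties do not depend on $K$. We take $\lambda=0$ and $f_j(1)>0$ for all $j$.

The associated *one-shot system* starts just after a departure from 0, with estimate 0. When its source returns to 0, it stays there forever.

**Lemma 3.** *(i) Suppose that every policy in the one-shot system has expected cost at least $C$, counted up to and including the second slot in state 0. Then $\liminf_KKJ^*\ge C$. The same holds for threshold policies and $J^{\rm thr}$.*

*(ii) Let $\pi$ be a policy, independent of $K$, that forgets its past whenever it is in sync at 0. Suppose that in every out-of-sync sojourn in 0, it starts a packet within a fixed number $\tau$ of slots and never aborts it. If its expected total one-shot cost is $C'$, then $\limsup_KKJ(\pi)\le C'$.*

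The proof is given in Appendix A.

### A. The Dichotomy

Fix $q_0\in[0,1)$. Let $R$ be the supremum of $J_1^*/J_2^*$ over all sources with $\min_iq_{ii}\ge q_0$, all penalties of Section IV, and all $\lambda\ge0$, excluding instances with $J_2^*=0$.

**Theorem 2.** *(i) If $\theta_1\ge\theta_2$ on $[q_0,1)$, then $R\le(d+1)!$.*

*(ii) If $\theta_1(q)<\theta_2(q)$ for some $q\in[q_0,1)$, then $R=\infty$. For each $N\ge3$, the supremum over $N$-state sources, with linear penalties and $\lambda=0$, is already at least*

$$\left(\frac{1-q+\theta_2(q)}{1-q+\theta_1(q)}\right)^{N-2}.\tag{10}$$

*(iii) For every $q_0$, no constant smaller than $(d+1)!$ makes (i) true for all pairs of channels.*

**Proof:** Part (i) follows from Theorem 1.

For (ii), put $n=N-2$, and let the source move around the cycle

$$0\to1\to\cdots\to n\to z\to0.$$

State 0 is the home state. States $1,\dots,n$ have self-transition probability $q$, and state $z$ has holding time $H\sim Z_L$ for large $L$. The penalties are

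$$f_0(x)=x,\qquad f_1(x)=\dots=f_n(x)=x/L^2,\qquad f_z(x)=L^3x.$$

On channel 1, Lemma 1 shows that the one-shot system enters $z$ with estimate 0 with probability at least $(1-a_1^*)^n$. If $z$ is then not delivered, the cost is at least $F(H)$. If it is delivered, the first slot in state 0 costs $L^3$. We may therefore take

$$C=(1-a_1^*)^n\,\mathbb E\min\{F(H),L^3\}=(1-o(1))(1-a_1^*)^nL^2.$$

On channel 2, use a schedule with success probability $a_2^*$ in states $1,\dots,n$ as long as the estimate is 0. In state 0, transmit until synchronization. Otherwise, idle. Let $U$ be the total time in states $1,\dots,n$, and let $B$ indicate that all $n$ schedules fail. Then

$$C'\le\mathbb EF(U+BH)+L^{-2}\,\mathbb EF(U+H+D_2)=(1-a_2^*)^nL^2+O(L).$$

Apply Lemma 3 and let $L\to\infty$. Since $1-a^*=(1-q)/(1-q+\theta)$, we obtain (10).

For (iii), take $D_1\sim Z_M$ and $D_2\equiv M$. For all $q$,

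$$\theta_2(q)=\frac{q^M}{1+q+\dots+q^{M-1}}\le\frac qM=\theta_1(q).$$

Use the home state and one other state, with $q_{11}=1-1/L$, $f_0(x)=x^d$ and $f_1(x)=x^d/L$. On channel 1, every schedule has $S\ge_{\rm st}Z_M$. We may thus take $C=\mathbb E\bar f_0(\min(Z_M,Z_L))$, with $Z_M$ and $Z_L$ independent. On channel 2, always transmitting gives $C'\le(1+1/L)\bar f_0(M)$. Lemma 3 and $L\to\infty$ yield

$$R\ge\mathbb E[\bar f_0(Z_M)]/\bar f_0(M).$$

As $M\to\infty$, the moments of $Z_M/M$ tend to those of a unit exponential. Since $\bar f_0$ is a polynomial of degree $d+1$, the right side tends to $(d+1)!$. ∎

For ACK-only channels, $D_1\le_{\rm st}D_2$ implies $\theta_1\ge\theta_2$. Indeed, for each timeout, the numerator of (1) averages a nonincreasing function of $D$, and the denominator averages a nondecreasing one. A faster channel therefore loses at most a factor $(d+1)!$. Example 2 below shows that it can lose strictly.

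Theorem 2 also applies to one delay law with two kinds of feedback. Seeing the phases is worth at most a factor $(d+1)!$ if it leaves the index unchanged on $[q_0,1)$. Otherwise, it is worth an unbounded factor.

### B. A Common Penalty

The sources in Theorem 2(ii) give very different weights to different estimates. When $q_0>0$, some dependence on the estimate is necessary.

**Theorem 3.** *Let $q_0>0$, and restrict the supremum defining $R$ to instances in which all $f_j$ are equal. Then it is bounded by a constant that depends only on channel 1, $q_0$ and $d$.*

The proof is given in Appendix B.

### C. Estimation-Based Thresholds

The policy of Theorem 1 lowers the success probability separately in each sojourn. A threshold policy cannot do this, and the comparison fails for that class.

**Theorem 4.** *Consider five-state sources with zero self-transition probabilities allowed, linear penalties, and $\lambda=0$. For all $q,r\in(0,1)$,*

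$$\sup\frac{J_1^{\rm thr}}{J_2^{\rm thr}}\ \ge\ \frac{\varphi_1(q)}{\varphi_2(q)}\left(\frac{\varphi_2(r)}{\varphi_1(r)}\right)^3.\tag{11}$$

*The supremum exceeds 1 whenever $D_1$ and $D_2$ have different laws. It is infinite whenever their smallest possible values differ.*

The proof is given in Appendix C. It exploits the fact that a slow channel filters out short-lived states, which a threshold policy cannot avoid sending.

## VII. Numerical Examples

Both examples use ACK-only channels and are computed in closed form.

**Example 1.** The two-phase channel in the numerical section of [3] has

$$\boldsymbol\gamma=\begin{bmatrix}1&0\end{bmatrix},\qquad\boldsymbol G=\begin{bmatrix}0.7&0.2\\0.1&0.6\end{bmatrix},\qquad\mathbb P(D>t)=\frac{4(0.8)^t-(0.5)^t}{3}.$$

Its hazard rate is increasing. The ratio in (1) is $q$ times a weighted average of the first $\kappa$ hazard rates, so $\kappa=\infty$ is optimal. This gives $\theta(q)=q/(10-4q)$.

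Compare it with geometric delay of parameter $p$, whose index is $pq$, for $d=1$ and $q_0=0$. By Theorem 2:

- If $p\le1/10$, the two-phase channel never has more than twice the optimal cost of the geometric one.
- If $p\ge1/6$, the same holds with the roles exchanged.
- If $1/10<p<1/6$, each channel beats the other by an arbitrarily large factor on suitable instances.

**Example 2.** Let $D_2\equiv2$, and let $D_1$ equal 1 with probability $1/4$ and 2 otherwise. Use the home state and one other state, with small $q_{11}=q$, $f_0(x)=x$ and $f_1(x)=0.9x$.

In the one-shot system, never transmitting costs $C_0=(1-q)^{-2}$. Delivering state 1 in slot $s$ saves $\sigma(s)=s/(1-q)+(1-q)^{-2}$ in expectation, but state 0 must then be delivered again. This costs $2.7$ on channel 2. On channel 1, its first two slots cost at least $0.9(1+2\cdot\frac34)=2.25$ in expectation.

Immediate transmission on channel 2 gives $C'\le C_0-0.3q^2$. On channel 1, the cost is at least $C_0+\mathbb E[q^S(2.25-\sigma(S));S<\infty]$. If the sensor transmits in slot 1, this is at least $C_0+q/16-O(q^2)$. Otherwise $\mathbb P(S=2)\le1/4$, and it is at least $C_0-\frac3{16}q^2-O(q^3)$.

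Since $3/16<0.3$, Lemma 3 gives $J_1^*>J_2^*$ for small $q$ and large $K$. The faster channel is strictly worse, even under optimal control.

## VIII. Conclusions

For estimation-dependent polynomial penalties with nonnegative coefficients, the Gittins index decides exactly when one delay channel is within a constant factor of another for all sources. When such a factor exists, it is at most $(d+1)!$. We have not determined the exact value of $R$ for a given pair in the bounded case. We also leave open the criterion for boundedness with a common penalty and $q_0=0$, and for threshold policies when the smallest delays agree.

## Appendix A: Proof of Lemma 3

*(i)* Call a sojourn in 0, together with the following excursion, a *lap*. Its mean length is $K+O(1)$. Charge the first two slots of each sojourn in 0 to the preceding lap, and all other slots to their own lap.

Let $H\sim Z_K$ be the length of a lap's sojourn in 0, and let $w=\min_jf_j(1)$. If the estimate is not 0 at the end of this sojourn, the whole sojourn was out of sync, and the charge is at least $w(H-2)^+$.

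Otherwise, the excursion starts as in the one-shot system. Independently of it, the next sojourn in 0 lasts at least two slots with probability $1-1/K$. The conditional expected charge is therefore at least $(1-1/K)C$.

Under every policy in the class considered, each lap thus has expected charge at least $\mathbb E\min\{w(H-2)^+,(1-1/K)C\}$. This tends to $C$, and (8) gives the claim.

*(ii)* Departures from 0 with estimate 0 are regeneration times. Let $Y$ be the time from one of them until the system is next in sync at 0. Each visit to 0 contributes at most $\tau+D$ slots to $Y$. It ends $Y$ with conditional probability at least $\mathbb E(1-1/K)^{\tau+D}=1-o(1)$. The excursion lengths have a fixed law with all moments finite. Hence every moment of $Y$ is bounded uniformly in $K\ge2$.

The cycle cost is at most polynomial in $Y$. It equals the one-shot cost if the first visit to 0 ends $Y$. By the Cauchy–Schwarz inequality, its mean is at most $C'+o(1)$. The cycle ends with an in-sync run of mean length $K$, so the renewal-reward theorem gives the claim. ∎

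## Appendix B: Proof of Theorem 3

Put $p=\varphi_1(q_0)/\mathbb E[D_1]$. Taking $\kappa=\infty$ in (1) gives $\theta_1(q)\ge p\ge pq$ on $[q_0,1)$. By Theorem 1, it suffices to treat the case where channel 1 is geometric with parameter $p$.

The sensor simulates a channel-2 policy on the true source path, with simulated estimate $Y_t$. It transmits exactly when $X_t=Y_t\ne\hat X_t$. Given the past, each transmission succeeds with probability at least $pq_0$. After a success, the two estimates agree until the next simulated delivery. The expected number of transmissions is therefore at most $1/(pq_0)$ times the simulated one.

Fix a finite horizon, and truncate all intervals there. Let $\ell_n$ be the length of the $n$th simulated out-of-sync interval. Let $W_n$ count the real transmissions after it, up to and including the first success, if any. Given $\ell_n$, we have $W_n\le_{\rm st}Z_{1/(pq_0)}$.

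For the common penalty $f$, the function $\bar f$ is superadditive. It also satisfies $\bar f(cx)\le c^{d+1}\bar f(x)$ for positive integers $c,x$. The real out-of-sync intervals contained in the $n$th simulated interval therefore cost at most $\bar f(\ell_n)$ in total.

Consider any other real interval. It begins at a source change, when no delivery is possible, so it begins inside a simulated interval or immediately after one. Split it into blocks $1,\dots,s$, each consisting of a piece of one simulated interval and the transmission slots that follow. The first piece may be empty.

Suppose block $i$ belongs to simulated interval $n$. Every block before the last contains a failed transmission, so $s-i\le W_n$. The length $x_i$ of the block is at most $\ell_n+W_n\le(1+W_n)\ell_n$. Since $\sum_{l\ge1}l^{-2}<2$, the real interval has length at most

$$2\max_i(s-i+1)^2x_i\le2\max_n(1+W_n)^3\ell_n,$$

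where $n$ ranges over the simulated intervals involved. Each simulated interval is involved in at most two such real intervals, one at each end. The total real penalty is thus at most

$$\sum_n\Big(1+2^{d+2}(1+W_n)^{3(d+1)}\Big)\bar f(\ell_n).$$

Taking expectations bounds this by a constant times the expected simulated penalty, uniformly in the horizon. ∎

## Appendix C: Proof of Theorem 4

*The source.* The states are the home state 0 and $v,v',b,g$. The states in $V=\{v,v'\}$ have no self-transitions, so they are never delivered. From either of them, the source moves to the other with probability $1-1/L$, and otherwise exits $V$. An exit leads to $b$ with probability $\varepsilon$, to 0 with probability $\eta$, and otherwise to $g$. We set $q_{bb}=q$ and $q_{gg}=r$. On leaving $0$, $b$ or $g$, the source enters $v$. The penalties are

$$f_0(x)=x/L^3,\qquad f_b(x)=x/L^2,\qquad f_g(x)=wx,\qquad f_v(x)=f_{v'}(x)=x.$$

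Fix a small $\varepsilon>0$ and then a large $L$. Constants in $O(\cdot)$ may depend on $q,r,\varepsilon$ and the channels. Let $Y$ be the length of the excursion from 0. Choose $\eta\in(0,1/L)$ so small that $\mathbb P(F(Y)<L^3)\le1/L$. The weight $w>0$ is chosen below. Put

$$p_1=\varphi_1(r)+\varepsilon+\eta<1,\qquad p_2=(1-\varepsilon)\varphi_2(r).$$

*Lower bound for channel 1.* Fix any thresholds, and consider the one-shot system in slot $\tau_0$. The source is in $\{b,g\}$ with probability $O(1/L)$, since this set is entered with probability at most $1/L$ per slot. If the source has already returned to 0, the cost is $F(Y)/L^3$. This is at least 1 outside an event of probability at most $1/L$.

In the remaining case, the source is in $V$, and the sensor transmits until a delivery or the return to 0. Each exit from $V$ leads to a delivery of $b$ with probability $\varepsilon\varphi_1(q)$. It leads to some delivery, or to state 0, with probability at most $p_1$. Hence $b$ is delivered first with probability at least $\varepsilon\varphi_1(q)/p_1$.

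The following mismatch, with estimate $b$, persists until the source enters $b$ or 0, or until $g$ is delivered. Whatever $\tau_b$ is, a sojourn in $g$ is delivered with probability at most $\varphi_1(r)$. The number of slots in $V$ during this mismatch therefore stochastically dominates $Z_{L/p_1}$, and its expected cost is at least $1/p_1^2$.

For small $\varepsilon$, we have $\varepsilon\varphi_1(q)/p_1^3\le1$. Combining the cases, we may take

$$C=(1-O(1/L))\,\varepsilon\varphi_1(q)/p_1^3.\tag{12}$$

*Upper bound for channel 2.* Take $\tau_g=\tau$, and set all other thresholds to 1. The cost under estimates 0 and $b$ is at most $F(Y+D_2)$, where $D_2$ is the delay of the final packet. The cost under estimate $g$ is at most $wF(Y+\tau+D_2)$. Choose $\tau$ large and then $w$ small, so that

$$\mathbb E[F(Y+D_2);\,Y\ge\tau]+w\,\mathbb EF(Y+\tau+D_2)\le1/L.$$

On $\{Y<\tau\}$, estimate $g$ causes no transmission before the return to 0. It thus remains to bound the costs under estimates 0 and $b$ before the first delivery of $g$.

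With either estimate, an exit from $V$ leads to a delivery of $g$, or to state 0, with probability at least $p_2$. The number of slots in $V$ until this happens is geometric with mean at most $L/p_2$. The number of other slots, including the final delay, has second moment $O(1)$. So estimate 0 costs $O(1/L)$.

State $b$ is delivered in this period with probability at most $\varepsilon\varphi_2(q)/p_2$. By superadditivity of $F$, its conditional expected cost is then at most $1/p_2^2+O(1/L)$. Therefore

$$C'\le\varepsilon\varphi_2(q)/p_2^3+O(1/L).\tag{13}$$

Apply Lemma 3 to (12) and (13), then let $L\to\infty$ and $\varepsilon\to0$. This proves (11).

If the delay laws differ, their generating functions differ somewhere in $(0,1)$. If $\varphi_1(q)>\varphi_2(q)$, let $r\to1$ in (11). If $\varphi_1(r)<\varphi_2(r)$, let $q\to1$. In both cases the supremum exceeds 1. If the smallest delays differ, then $\varphi_1/\varphi_2$ tends to $\infty$ or to 0 at the origin. Letting $q\to0$ or $r\to0$, respectively, shows that the supremum is infinite. ∎
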